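\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}

\title{Global Convergence of INEUS\\ for Fully Nonlinear PIDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that INEUS, the frozen-target neural solver of Dupret, Gallon and
Cheridito, converges globally for nonlinear partial integro-differential
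equations (PIDEs). The existing theorem estimates one epoch of exact regressions
for linear equations with finite jump activity. We show that it cannot be
iterated, since the exact recursion can diverge faster than any exponential.
Convergence is restored by restricting the regressions to a bounded set of smooth
functions and sampling time with an exponential weight. For fully nonlinear,
possibly degenerate PIDEs with infinite jump activity and a $C^s$ solution,
$s\ge4$, the error then decays geometrically to a level of order $(h/n)^{s/4}$,
where $h/n$ is the inner step size, plus approximation and regression errors. We
also prove that stochastic gradient training of a wide network enforces the
restriction by itself and reaches accuracy $\varepsilon$ in
$\mathcal O(\varepsilon^{-4})$ steps. For semilinear equations, the required time
weight does not depend on the dimension.
\end{abstract}

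\section{Introduction}

Nonlinear PIDEs describe prices and value functions in models driven by jump
noise. When there are many state variables, they are often solved with neural
networks. One approach minimizes the squared residual
\cite{sirignano2018,raissi2019}. Another uses a semi-gradient iteration, in which
the equation enters only through a frozen target. The second approach does not
differentiate through the operator and tolerates noisy evaluations of it.
However, it does not descend a fixed loss, so its convergence needs a separate
argument.

\paragraph{Convergence results for PDEs.}
Cohen, Jiang and Sirignano \cite{cohen2023} prove long-time convergence of the
infinite-width semi-gradient flow for elliptic operators that are assumed to be
strongly monotone in $L^2$. Hinterm\"uller and Ning \cite{neri2026} obtain
finite-width estimates on fixed training intervals, again under strong
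monotonicity. For Hamilton--Jacobi--Bellman (HJB) equations, \cite{cohen2025}
identifies the infinite-width actor--critic flow and its fixed points. Mou
\cite{mou2025,mou2026} proves oracle inequalities for regression-based iterations
in elliptic control problems. For other algorithms, \cite{ssc2026} establishes
global convergence of residual minimization for semilinear elliptic equations,
and \cite{jia2026} bounds the error of a simulation-based scheme for fully
nonlinear equations, leaving out the optimization error. We know of no
convergence theorem for semi-gradient training that covers fully nonlinear
degenerate parabolic equations, even without jumps.

\paragraph{Convergence results for PIDEs.}
Building on \cite{cheridito2025}, Dupret, Gallon and Cheridito \cite{ineus}
introduced INEUS, whose target uses one sampled jump per space-time point. Their
main result \cite[Theorem~3.5]{ineus} concerns linear PIDEs with finite jump
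activity. It states that one epoch of $n$ exact regressions agrees with a
contractive Feynman--Kac operator $\mathcal T_{h,\alpha}$ up to
$\mathcal O(\alpha h/n)+\mathcal O(\alpha h^n)$. The constants involve up to
$2n$ derivatives of the current residual and are not controlled from one epoch to
the next. Nonlinear equations, infinite activity, and the sampling, approximation
and optimization errors are listed there as open problems.

\paragraph{Contributions.}
We address all three problems and bound the distance to the solution after any
number of epochs.
\begin{itemize}[leftmargin=1.2em]
\item The exact recursion of \cite[Theorem~3.5]{ineus} can diverge, even from
starting points arbitrarily close to the solution
(Proposition~\ref{prop:div}).
\item An exponential time weight makes smooth, degenerate elliptic, fully
nonlinear integro-differential operators strongly dissipative on bounded subsets
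of $C^4$ (Proposition~\ref{prop:F}). No convexity, smallness or monotonicity in
$L^2$ is assumed.
\item With inexact regressions over such a set, INEUS converges geometrically up
to an explicit error, from every starting point in the set
(Theorem~\ref{thm:main} and Corollary~\ref{cor:F}).
\item For sufficiently wide networks, the stochastic gradient algorithm converges
at a polynomial rate. It needs no projection, clipping or regression oracle
(Theorem~\ref{thm:sgd} and Corollary~\ref{cor:net}).
\end{itemize}
Several ingredients come from earlier work. Using a weight to make a nonlinear
problem globally tractable on a prescribed ball is the idea of Klibanov's
convexification method \cite{bakushinskii2017,klibanov2022}, where it is applied
to least-squares functionals. Energy estimates for linear degenerate PIDEs appear
in \cite{deleon2021}. Our semilinear estimate combines the weighted norms of BSDE
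theory \cite{elkaroui1997} with on-policy sampling \cite{tsitsiklis1997}.
Theorem~\ref{thm:main} adapts the projection method for monotone variational
inequalities \cite{facchinei2003}. Theorem~\ref{thm:sgd} works in the lazy regime
\cite{chizat2019}. It uses a drift and stopping argument as in \cite{cayci2023},
and the interpretation of a frozen target as a preconditioner \cite{wu2025}. All
proofs are in Appendix~\ref{app:proofs}.

\section{INEUS}\label{sec:ineus}

Let $D_T=[0,T)\times\R^d$ and $\bar D_T=[0,T]\times\R^d$. We look for a classical
solution $u$ of
\begin{equation}\label{eq:pide}
\cA[u]:=\partial_tu+\mathcal F(t,x,u,\nabla_xu,\nabla_x^2u)+\mathcal I[u]=0
\quad\text{on }D_T,\qquad u(T,\cdot)=\varphi .
\end{equation}
The jump marks lie in a disjoint union $E=E_0\cup E_1\subseteq\R^l\setminus\{0\}$
with $E_0\subseteq\{|z|\le1\}$. Put $\varpi(z)=|z|^2$ on $E_0$ and $\varpi(z)=1$
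on $E_1$, and let $\nu$ be a measure with
$0<\Lambda:=\int\varpi\,d\nu<\infty$. With
$\Delta_zv(t,x)=v(t,x+\gamma(t,x,z))-v(t,x)$, the nonlocal term is
\[
\mathcal I[v]=\lambda(t,x)\int_EJ_z[v]\,\nu(dz),\qquad
J_z[v]=\ell(\Delta_zv)-\mathbf 1_{E_0}(z)\,\ell'(0)\,\gamma\cdot\nabla_xv ,
\]
where $\lambda\ge0$. The setting of \cite{ineus} corresponds to $E_0=\emptyset$.

One jump per point still suffices when $\nu(E)=\infty$. Let $Y\sim\mu$ and
$Z\sim\varpi\nu/\Lambda$ be independent, where $\mu$ is a probability measure on
$D_T$, and define
\[
\hA[v](y,z)=\Big(\partial_tv+\mathcal F(\cdot,v,\nabla_xv,\nabla_x^2v)
+\frac{\Lambda\lambda}{\varpi(z)}J_z[v]\Big)(y),\qquad
\mathcal G_\xi(y,z,v)=v(y)+\xi\hA[v](y,z).
\]
Then $\E\,\hA[v](y,Z)=\cA[v](y)$. We write $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. If the
target is square integrable, the regression loss satisfies
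\begin{equation}\label{eq:loss}
\mathscr L(v;w):=\E\big[(v(Y)-\mathcal G_\xi(Y,Z,w))^2\big]
=\|v-w-\xi\cA[w]\|^2+\text{a term independent of }v .
\end{equation}
Fix $h,\alpha>0$ and $n\ge1$, and set $\xi=h/n$ and $a=\alpha/h$. Epoch $k$
starts from $u_0=u^{(k)}$ and obtains $u_{i+1}$ by minimizing
$\mathscr L(\cdot\,;u_i)$ for $i=0,\dots,n-1$. The next iterate $u^{(k+1)}$ is a
fit to the Polyak average $(1-a)u^{(k)}+au_n$.

Theorem~3.5 of \cite{ineus} treats unrestricted minimizers,
$u_{i+1}=u_i+\xi\cA[u_i]$, and the exact average. It assumes
$\cA[u^{(k)}]\in D(\cA_0^n)\cap\mathcal C_0$. Here $\cA_0$ generates the
discounted space-time semigroup stopped at $T$, and $\mathcal C_0$ consists of
the bounded uniformly continuous functions that vanish at $t=T$. This recursion
inherits the classical instability of Euler's method for unbounded operators.

\begin{Proposition}\label{prop:div}
Consider a linear PIDE as in \cite[Section~3]{ineus}, with a constant discount
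rate $c_0>0$ and a bounded classical solution $u$. Let $h,\alpha,n$ be arbitrary
and $u^{(0)}=u+e^{c_0t}\chi(t)$ with $0\ne\chi\in C_c^\infty(0,T)$. Then the
unrestricted recursion satisfies $\cA[u^{(k)}]\in D(\cA_0^n)\cap\mathcal C_0$ for
every $k$, but
\[
\|u^{(k)}-u\|_\infty^{1/k}\longrightarrow\infty\qquad\text{as }k\to\infty .
\]
\end{Proposition}

This does not contradict the one-epoch estimate. It shows that a convergence
theorem has to use some restriction on the regression step. The measure $\mu$
matters as well. For a linear equation, regression onto a line $u+\R v$
multiplies the error by $1+\xi\langle v,\cA[u+v]\rangle/\|v\|^2$. In the setting
of Proposition~\ref{prop:div}, this factor exceeds $1$ for every $\xi>0$ if
$v=v(t)$ and $\mu$ puts enough mass where $v(v'-c_0v)>0$.

\section{Convergence analysis}

We call a set of functions \emph{$\kappa$-dissipative} if its members $v$ satisfy
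$v,\cA[v]\in L^2(\mu)$, and any two members $v,w$ satisfy
\begin{equation}\label{eq:diss}
\langle v-w,\cA[v]-\cA[w]\rangle\le-\kappa\|v-w\|^2 .
\end{equation}
We first construct sampling measures for which this holds with $\kappa>0$. We
then derive convergence from it.

\subsection{Dissipative sampling measures}

Let $\|v\|_{C^s}$ be the largest supremum norm on $\bar D_T$ of a partial
derivative in $(t,x)$ of order at most $s$, and let
\[
\cB_R^s=\{v\in C^s(\bar D_T):\ \|v\|_{C^s}\le R,\ v(T,\cdot)=\varphi\}.
\]
Assumption (F) consists of the following conditions, for some constant $C$.
\begin{enumerate}[label=(F\arabic*),leftmargin=2.8em]
\item $\mathcal F(t,x,\mathsf u,\mathsf p,\mathsf X)$ is continuous, and is $C^3$
in $(x,\mathsf u,\mathsf p,\mathsf X)$. The function and these derivatives are
bounded when $(\mathsf u,\mathsf p,\mathsf X)$ ranges over a bounded set, and
$\partial_{\mathsf X}\mathcal F\succeq0$. The function $\ell$ is $C^3$ and
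nondecreasing, with $\ell(0)=0$.
\item $\lambda$ is $C^2$ in $x$, with $|\nabla_x^j\lambda|\le C$ for
$0\le j\le2$. For $z\in E_0$, $\gamma$ is $C^3$ in $x$, with
$|D_x^j\gamma|\le C|z|$ for $0\le j\le3$ and $|D_x\gamma|_{\rm op}\le1/2$.
\item $\rho$ is a positive $C^2$ probability density on $\R^d$ with
$|\nabla\rho|+|\nabla^2\rho|\le C\rho$. For all $t$ and all Borel $\psi\ge0$,
\[
\int_{\R^d}\int_{E_1}\psi(x+\gamma(t,x,z))\,\nu(dz)\,\rho(x)\,dx
\le C\int_{\R^d}\psi\rho\,dx .
\]
\end{enumerate}
For $\gamma=z$, a density satisfying (F3) exists for every L\'evy measure. Let
$\rho_0\propto(1+|x|^2)^{-(d+1)/2}$, and take $\rho=\rho_0$ if $\nu(E_1)=0$.
Otherwise let $\nu_1$ be the normalized restriction of $\nu$ to $E_1$ and take
$\rho=\sum_{j\ge0}2^{-j-1}\rho_0*\nu_1^{*j}$. This density inherits the
derivative bounds of $\rho_0$ and satisfies $\rho*\nu_1\le2\rho$.

\begin{Proposition}[Fully nonlinear equations]\label{prop:F}
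Assume \textnormal{(F)} and let
$\mu(dt,dx)\propto e^{\beta t}\rho(x)\,dt\,dx$ with $\beta\ge0$. For every $R>0$
there is $\beta_R\ge0$, independent of $\beta$, such that the following hold.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\cB_R^4$ is $\kappa$-dissipative with $\kappa=(\beta-\beta_R)/2$.
\item $\hA[v](y,z)$ is bounded, uniformly in $v\in\cB_R^4$, $y$ and $z$.
\item For each integer $s\ge4$ there is $G$ such that
$\|\cA[v]-\cA[w]\|\le G\|v-w\|^{1-2/s}$ for all $v,w\in\cB_R^s$.
\end{enumerate}
\end{Proposition}

For semilinear equations, the weight can be chosen independently of $R$ and $d$,
and the coefficients may be unbounded and nonsmooth. Assumption (S) requires that
$\ell$ is the identity and that
\[
\cA[v]=\partial_tv+\mathcal L[v]+\mathcal I[v]+f(t,x,v,\sigma^\top\nabla_xv),
\qquad \mathcal L[v]=b\cdot\nabla_xv+\tfrac12\Tr[\sigma\sigma^\top\nabla_x^2v],
\]
where, for some $c_0\in\R$ and $L\ge0$,
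\[
(\mathsf u-\mathsf u')\big(f(t,x,\mathsf u,\mathsf p)-f(t,x,\mathsf u',\mathsf p')\big)
\le-c_0(\mathsf u-\mathsf u')^2+L|\mathsf u-\mathsf u'|\,|\mathsf p-\mathsf p'| .
\]
It also requires that $b$, $\sigma$, $\lambda$ and
$\sup_{z\in E_0}|\gamma|/|z|$ are locally bounded, and that $X$ is a
non-exploding jump-diffusion on $[0,T]$ with generator $\mathcal L+\mathcal I$
and any initial law.

Let $\mathcal U_X$ be the set of $v\in C^{1,2}(D_T)\cap C(\bar D_T)$ with
$v(T,\cdot)=\varphi$ for which $\E\sup_tv(t,X_t)^2<\infty$,
$\cA[v]\in L^2(\mu)$, and $\int_{E_1}v(t,x+\gamma)^2\nu(dz)$ is locally bounded
on $D_T$.

\begin{Proposition}[Semilinear equations]\label{prop:S}
Assume \textnormal{(S)} and let
$\mu(dt,dx)\propto e^{\beta t}\,\mathbb P(X_t\in dx)\,dt$ with $\beta\ge0$. Then
$\mathcal U_X$ is $\kappa$-dissipative with $\kappa=c_0+(\beta-L^2)/2$.
\end{Proposition}

\subsection{Contraction of the restricted recursion}

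Let $\cV$ be a convex set of functions and $u^{(0)}\in\cV$. We say that INEUS is
run \emph{over $\cV$ with accuracy $\delta$} if all iterates, which may be
random, belong to $\cV$ and
\begin{gather*}
\E\Big[\mathscr L(u_{i+1};u_i)-\inf_{v\in\cV}\mathscr L(v;u_i)\Big]\le\delta^2,\\
\E\Big[\|u^{(k+1)}-\tilde u\|^2-\inf_{v\in\cV}\|v-\tilde u\|^2\Big]\le\delta^2,
\qquad\tilde u=(1-a)u^{(k)}+au_n .
\end{gather*}
The approximation error is the smallest residual in the class,
$\varepsilon_{\rm app}=\inf_{w\in\cV}\|\cA[w]\|$.

\begin{Theorem}\label{thm:main}
Let $u$ solve \eqref{eq:pide} and let $\cV\cup\{u\}$ be $\kappa$-dissipative
with $\kappa>0$. Assume that $\E\,\hA[v](Y,Z)^2<\infty$ for $v\in\cV$ and that,
for some $G>0$ and $\vartheta\in[0,1)$,
\[
\|\cA[v]-\cA[w]\|\le G\|v-w\|^\vartheta,\qquad v,w\in\cV .
\]
Choose $0<\omega<\kappa$, $n\ge2\kappa h$ and $0<\alpha<2h/(1+e^{-\omega h})$,
and put
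\[
q=\Big|1-\frac\alpha h\Big|+\frac\alpha h\,e^{-\omega h}<1 .
\]
If INEUS is run over $\cV$ with accuracy $\delta$, then for every $k\ge0$,
\begin{equation}\label{eq:main}
\E\|u^{(k)}-u\|\le q^k\|u^{(0)}-u\|+\frac4{1-q}
\bigg[\Big(\frac{G^2}{2(\kappa-\omega)}\,\frac hn\Big)^{\frac1{2-2\vartheta}}
+\frac{\varepsilon_{\rm app}}\omega+n\delta\bigg].
\end{equation}
\end{Theorem}

For the linear equations of \cite{ineus}, Proposition~\ref{prop:S} applies with
$L=0$, so any $\beta>0$ permits $\omega=c_0$. The range of $\alpha$ and the
factor $q$ are then exactly those found in \cite{ineus} for
$\mathcal T_{h,\alpha}$, but they now apply to the INEUS iterates themselves.
With $\vartheta=0$, a uniform $L^2$ bound on the residuals replaces the condition
$\cA[u^{(k)}]\in D(\cA_0^n)\cap\mathcal C_0$. For fully nonlinear equations, we
apply the theorem with $\kappa=2$, $\omega=1$ and $\vartheta=1-2/s$.

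\begin{Corollary}\label{cor:F}
Assume \textnormal{(F)} and $u\in\cB_R^s$ with $s\ge4$. Take $\mu$ as in
Proposition~\ref{prop:F} with $\beta=\beta_R+4$, and let
$0<\alpha<2h/(1+e^{-h})$ and $q=|1-a|+ae^{-h}$. There is a constant $C$ such
that, for all convex $\cV\subseteq\cB_R^s$, all $n\ge4h$ and all $k$, INEUS run
over $\cV$ with accuracy $\delta$ satisfies
\[
\E\|u^{(k)}-u\|\le q^k\|u^{(0)}-u\|
+C\big[(h/n)^{s/4}+\varepsilon_{\rm app}+n\delta\big].
\]
\end{Corollary}

The step-size error is thus of first order for $s=4$ and of higher order for
smoother classes. Since the functions in $\cB_R^s$ are uniformly Lipschitz and
$\rho>0$, one also has $\sup_K|u^{(k)}-u|\le C_K\|u^{(k)}-u\|^{2/(d+3)}$ on every
compact set $K$.

\paragraph{Deep networks.}
The set of networks need not be convex. Let $\mathcal H\subseteq\cB_R^s$ be a
family of networks of any depth, let $\cV$ be its convex hull, and regress over
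averages of $m$ members of $\mathcal H$. Replacing a convex combination by an
average of $m$ independent draws raises the squared loss by at most $R^2/m$ in
expectation. This is Maurey's argument, see \cite{barron1993}. The targets are
bounded by Proposition~\ref{prop:F}(ii). Suppose each empirical loss on $M$ fresh
samples is minimized to within $\varepsilon_{\rm opt}$. Symmetrization and the
contraction principle \cite[Chapter~4]{ledoux1991} then allow
$\delta^2=R^2/m+C\,\mathfrak R_M(\mathcal H)+\varepsilon_{\rm opt}$, where
$\mathfrak R_M$ is the Rademacher complexity.

\subsection{Convergence of the training algorithm}

In practice, each regression is replaced by $N$ stochastic gradient steps with
learning rate $\eta$ and batch size $M$, and no constraint is imposed. The
algorithm is recalled in Appendix~\ref{app:algo}. We denote by $\theta_{k,i}$ the
weights at the start of inner step $i$ of epoch $k$. Weights are measured from
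their initial values, so that $\theta^{(0)}=0$.

Fix $0<\eta\le1/2$, integers $N,M\ge1$, and $0<\alpha\le h$. Given
$\Theta\ge0$, set
\begin{equation}\label{eq:const}
\tau=2\eta N,\qquad H=\big((1+\tau)\Theta^2/a+3\big)^{1/2},\qquad r=2H+1 .
\end{equation}
Let $u_\theta(y)$ be $C^1$ in $\theta$, and let
$\phi(y)=\nabla_\theta u_\theta(y)|_{\theta=0}$. We assume the following for some
$\kappa,G,\epsilon>0$.
\begin{enumerate}[label=(N\arabic*),leftmargin=2.8em]
\item The set $\{u_\theta:|\theta|\le r\}\cup\{u\}$ is $\kappa$-dissipative, and
$\E\,\hA[u_\theta](Y,Z)^2\le G^2$ for $|\theta|\le r$.
\item $|\phi(y)|\le1$ and $|\nabla_\theta u_\theta(y)-\phi(y)|\le\epsilon$ for
all $y$ and $|\theta|\le r$.
\item $\|u-u_{\theta^{(0)}}-\phi\cdot\theta^*\|\le\epsilon r$ for some
$\theta^*$ with $|\theta^*|\le\Theta$.
\end{enumerate}

\begin{Theorem}\label{thm:sgd}
Let $u$ solve \eqref{eq:pide}, assume \textnormal{(N1)--(N3)}, and run the
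algorithm for $k_*$ epochs. Suppose that $6(1+\tau)\epsilon\le1$ and
$52(1+\tau)^2rG\,\tau h\,k_*\epsilon\le1$. Then, with probability at least
$1-272(1+\tau)^2r^2G^2\tau^2h^2k_*/n$, all weights stay in the ball
$|\theta|\le r$ and
\begin{equation}\label{eq:sgd}
\frac1{k_*n}\sum_{k<k_*}\sum_{i<n}\|u_{\theta_{k,i}}-u\|^2
\le\frac{H^2}{2\kappa\tau h\,k_*} .
\end{equation}
On the same event, the average $\bar\theta$ of these $k_*n$ weight vectors
satisfies
\[
\|u_{\bar\theta}-u\|\le H(2\kappa\tau hk_*)^{-1/2}+2\epsilon r .
\]
\end{Theorem}

The learning rate, the number of gradient steps and the batch size remain fixed,
and $M=1$ is allowed. Moreover, $r$ depends neither on $\mu$ nor on the training
time. One can therefore determine $r$ first, then the ball $\cB_R^4$ containing
the networks, and finally $\beta$. We carry this out for the two-layer network
\eqref{eq:net}, with both layers trained.

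\begin{Corollary}\label{cor:net}
Suppose that the solution $u$ has the representation \eqref{eq:rep}, and let $R$
be given by \eqref{eq:R}. Assume one of the following.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item \textnormal{(F)} holds and $\mu$ is as in Proposition~\ref{prop:F}, with
$\beta>\beta_R$.
\item \textnormal{(S)} holds, $\mu$ is as in Proposition~\ref{prop:S} with
$\kappa>0$, and $G^2:=\sup_{v\in\cB_R^4}\E\,\hA[v](Y,Z)^2<\infty$.
\end{enumerate}
Then there is a constant $C$ with the following property. For
$\varepsilon,p\in(0,1)$, take
\[
k_*=\lceil C\varepsilon^{-2}\rceil,\qquad n\ge Ck_*/p,\qquad
\text{width }m\ge Ck_*^2/p .
\]
Then $\|u_{\bar\theta}-u\|\le\varepsilon$ with probability at least $1-p$. In
case \textnormal{(b)}, $C$ is bounded by a polynomial in $\Theta$, $G$ and
$1/\kappa$ whose coefficients depend only on $\eta,N,h,\alpha$.
\end{Corollary}

For fixed $p$, it therefore suffices to use $\mathcal O(\varepsilon^{-4})$
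gradient steps, samples and neurons. In case (b), these numbers are polynomial in
$d$ whenever $\Theta$ and $G$ are.

\section{Examples}

We check the structural assumptions for the three benchmark equations of
\cite[Section~4]{ineus} and for one fully nonlinear family.

\paragraph{Linear PIDE with quadratic terminal condition.}
This equation satisfies (S) with $L=0$. Its solution is quadratic in $x$ and lies
in $\mathcal U_X$ if $X_0$ has finite moments of all orders.

\paragraph{Nonlinear Hamilton--Jacobi--Bellman PIDE.}
Here $\mathcal F=\Tr\mathsf X-\eta_0|\mathsf p|^2+f(t,x)$,
$\ell(\mathsf u)=(1-e^{-\eta_0\mathsf u})/\eta_0$ and $\gamma=z$. If $f$ and
$\varphi$ are smooth and bounded together with all their derivatives, then (F)
holds. The Cole--Hopf formula shows that $\|u\|_{C^s}<\infty$ for all $s$, so
Corollary~\ref{cor:F} applies for every $s\ge4$. The unbounded terminal cost in
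the experiment of \cite{ineus} is not covered.

\paragraph{Nonlinear Black--Scholes PIDE.}
The default term is a globally Lipschitz function of $u$. In logarithmic
coordinates, (S) holds with $L=0$ and with $-c_0$ equal to the Lipschitz
constant. Hence one time weight works in every dimension.

\paragraph{A degenerate nonconvex PIDE.}
Let $\mathcal F=\sum_{j=1}^Jg_j(\Tr[a_j\mathsf X])+g_0(\mathsf p)$, where the
$g_j$ are $C^3$, the functions $g_1,\dots,g_J$ are nondecreasing, and the
matrices $a_j\succeq0$ may be singular. Let $\lambda$ be constant, $\gamma=z$,
$\ell$ as in (F1), and $\nu$ a stable L\'evy measure of any order in $(0,2)$.
Then (F) holds, so Corollary~\ref{cor:F} applies on every time horizon on which a
solution with $\|u\|_{C^4}<\infty$ exists.

\section{Conclusions, limitations and future work}

The exact INEUS recursion is unstable, but the method converges once its
regressions are regularized and its samples are suitably weighted in time. The
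regularization can come from an explicit constraint or from taking finitely many
gradient steps. This holds for fully nonlinear equations with infinite jump
activity.

The results have limitations. Errors are measured in $L^2(\mu)$, and passing to a
norm that is uniform in time costs a factor of at most $e^{\beta T/2}$. In the
fully nonlinear case, we need a smooth solution and an a priori bound on it, and
$\beta_R$ may grow quickly with $R$ and $d$. In the semilinear case, one must be
able to sample $X_t$. Theorem~\ref{thm:sgd} concerns averaged iterates of plain
stochastic gradient descent in the lazy regime. Nonsmooth viscosity solutions,
bounded domains, Adam and adaptive sampling are not treated.

{\small
\begin{thebibliography}{99}
\bibitem{adams2003} R.~A. Adams and J.~J.~F. Fournier. \emph{Sobolev Spaces}.
Academic Press, 2nd edition, 2003.
\bibitem{bakushinskii2017} A.~B. Bakushinskii, M.~V. Klibanov and N.~A. Koshev.
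Carleman weight functions for a globally convergent numerical method for
ill-posed Cauchy problems for some quasilinear PDEs. arXiv:1608.02874, 2016.
\bibitem{barron1993} A.~R. Barron. Universal approximation bounds for
superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39,
1993.
\bibitem{cayci2023} S.~Cayci, S.~Satpathi, N.~He and R.~Srikant. Sample
complexity and overparameterization bounds for temporal difference learning with
neural network approximation. arXiv:2103.01391, 2021.
\bibitem{cheridito2025} P.~Cheridito, J.-L. Dupret and D.~Hainaut. Deep learning
for continuous-time stochastic control with jumps. \emph{NeurIPS}, 2025.
\bibitem{chizat2019} L.~Chizat, E.~Oyallon and F.~Bach. On lazy training in
differentiable programming. \emph{NeurIPS}, 2019.
\bibitem{cohen2025} S.~N. Cohen, J.~Hebner, D.~Jiang and J.~Sirignano. Neural
actor-critic methods for Hamilton--Jacobi--Bellman PDEs: asymptotic analysis and
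numerical studies. arXiv:2507.06428, 2025.
\bibitem{cohen2023} S.~N. Cohen, D.~Jiang and J.~Sirignano. Neural Q-learning for
solving PDEs. \emph{J. Mach. Learn. Res.}, 24, 2023.
\bibitem{deleon2021} M.~De Le\'on-Contreras, I.~Gy\"ongy and S.~Wu. On
solvability of integro-differential equations. \emph{Potential Anal.}, 55, 2021.
\bibitem{ineus} J.-L. Dupret, D.~Gallon and P.~Cheridito. INEUS: Iterative neural
solver for high-dimensional PIDEs. arXiv:2605.06281, 2026.
\bibitem{elkaroui1997} N.~El Karoui, S.~Peng and M.~C. Quenez. Backward
stochastic differential equations in finance. \emph{Math. Finance}, 7, 1997.
\bibitem{facchinei2003} F.~Facchinei and J.-S. Pang. \emph{Finite-Dimensional
Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{neri2026} M.~Hinterm\"uller and J.~Ning. NeRI: Neural residual iteration
for elliptic operator equations and variational inequalities. arXiv:2611.18992,
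2026.
\bibitem{jia2026} Y.~Jia, D.~Ouyang, H.~Pham and X.~Y. Zhou. A zeroth-order deep
learning method for fully nonlinear parabolic partial differential equations with
unknown coefficients. arXiv:2606.24999, 2026.
\bibitem{klibanov2022} M.~Klibanov, L.~H. Nguyen and H.~V. Tran. Numerical
viscosity solutions to Hamilton--Jacobi equations via a Carleman estimate and the
convexification method. arXiv:2104.05870, 2021.
\bibitem{ledoux1991} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach
Spaces}. Springer, 1991.
\bibitem{mou2025} W.~Mou. Is RL fine-tuning harder than regression? A PDE
learning approach for diffusion models. arXiv:2509.02528, 2025.
\bibitem{mou2026} W.~Mou. Continuous-time reinforcement learning: ellipticity
enables model-free value function approximation. arXiv:2602.06930, 2026.
\bibitem{rahimi2008} A.~Rahimi and B.~Recht. Weighted sums of random kitchen
sinks: replacing minimization with randomization in learning. \emph{NeurIPS},
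2008.
\bibitem{raissi2019} M.~Raissi, P.~Perdikaris and G.~E. Karniadakis.
Physics-informed neural networks. \emph{J. Comput. Phys.}, 378, 2019.
\bibitem{sirignano2018} J.~Sirignano and K.~Spiliopoulos. DGM: A deep learning
algorithm for solving partial differential equations. \emph{J. Comput. Phys.},
375, 2018.
\bibitem{ssc2026} J.~Sirignano, K.~Spiliopoulos and S.~Cohen. Global convergence
of DGM and PINN algorithms for solving nonlinear PDEs. arXiv:2607.24726, 2026.
\bibitem{tsitsiklis1997} J.~N. Tsitsiklis and B.~Van Roy. An analysis of
temporal-difference learning with function approximation. \emph{IEEE Trans.
Automat. Control}, 42, 1997.
\bibitem{wu2025} Z.~Wu, A.~Greenwald and R.~Parr. A unifying view of linear
function approximation in off-policy RL through matrix splitting and
preconditioning. arXiv:2501.01774, 2025.
\end{thebibliography}}

\appendix
\section{Algorithm and network architecture}

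\subsection{INEUS algorithm}\label{app:algo}

Starting from $\theta^{(0)}=0$, epoch $k$ proceeds as follows.
\begin{enumerate}
\item Set $\theta_{k,0}=\theta^{(k)}$.
\item For $i=0,\dots,n-1$, start from $\theta=\theta_{k,i}$ and repeat $N$ times
the update
\[
\theta\leftarrow\theta-\frac{2\eta}M\sum_{j=1}^M
\big(u_\theta(y_j)-\mathcal G_\xi(y_j,z_j,u_{\theta_{k,i}})\big)
\nabla_\theta u_\theta(y_j),
\]
each time with fresh independent copies $(y_j,z_j)$ of $(Y,Z)$. Call the result
$\theta_{k,i+1}$.
\item Set $\theta^{(k+1)}=(1-a)\theta^{(k)}+a\theta_{k,n}$.
\end{enumerate}
For $\alpha=h$ and $E_0=\emptyset$, this is Algorithm~1 of \cite{ineus}. For
$\alpha<h$, we average the weights instead of fitting the averaged function.
Under (N2), the two averages differ by at most $2\epsilon r$.

\subsection{Network}

Write $\tilde y=(t,x,1)$. Let $A,B$ have finite $C^4$ norms, with
$A(T,\cdot)=\varphi$, $B(T,\cdot)=0$ and $|B(y)|\,|\tilde y|\le1$. One choice is
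$B=(T-t)(1+T)^{-2}(1+|x|^2)^{-1/2}$. The network is
\begin{equation}\label{eq:net}
u_\theta(y)=A(y)+\frac{B(y)}{\sqrt m}\sum_{j=1}^mc_j\sin(W_j\cdot\tilde y),
\qquad\theta=(c_j,W_j-W_j^0)_{j\le m}.
\end{equation}
The initial weights $W_j^0$ are independent with a law $\Pi$ on $\R^{d+2}$ such
that $\mathsf w^{16}:=\int(1+|W|)^{16}\,\Pi(dW)<\infty$. As in
\cite{rahimi2008}, we consider solutions of the form
\begin{equation}\label{eq:rep}
u(y)=A(y)+B(y)\int c(W)\sin(W\cdot\tilde y)\,\Pi(dW),\qquad|c|\le\Theta .
\end{equation}
With $r$ from \eqref{eq:const}, we set
\begin{equation}\label{eq:R}
R=\|A\|_{C^4}+24\,\|B\|_{C^4}\,r(1+r)^4\,\mathsf w^4 .
\end{equation}

Smoothness and decay are sufficient for \eqref{eq:rep}. Suppose that $(u-A)/B$
extends to a function $\psi\in W^{d+18,1}(\R^{d+1})$. Fourier inversion gives
$\psi(y)=\int\mathsf r(k)\cos(k\cdot y+\mathsf s(k))\,dk$ with
$0\le\mathsf r(k)\le C(1+|k|)^{-d-18}$. Moreover,
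\[
\cos(k\cdot y+\mathsf s)
=\frac1\pi\int_0^{2\pi}\sin(k\cdot y+b)\sin(b-\mathsf s)\,db .
\]
Hence \eqref{eq:rep} holds for the law $\Pi$ of $W=(k,b)$ whose density is
proportional to $(1+|k|)^{-d-18}\mathbf 1_{[0,2\pi]}(b)$. This law has
$\mathsf w<\infty$.

\section{Proof of theoretical results}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:div}}

\begin{proof}
The spatial operators vanish on functions of $t$ alone, so
$\cA[u+e^{c_0t}\chi]=e^{c_0t}\chi'$. An inner step therefore replaces $\chi$ by
$\chi+\xi\chi'$, and
\[
u^{(k)}=u+e^{c_0t}P(\partial_t)^k\chi,\qquad P(\zeta)=1-a+a(1+\xi\zeta)^n .
\]
In particular, $\cA[u^{(k)}]\in C_c^\infty(0,T)$. On this space, with functions
extended by zero, the semigroup acts as $\psi\mapsto e^{-c_0h}\psi(\cdot+h)$. Its
generator $\psi\mapsto\psi'-c_0\psi$ preserves the space, which proves the first
claim.

Fix $K>0$. Since $P$ is a nonconstant polynomial, $|P(i\zeta)|\ge K$ for all real
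$\zeta$ outside some bounded interval $I_K$. By Plancherel's theorem, with the
unitary Fourier transform,
\[
T\,\|u^{(k)}-u\|_\infty^2\ge\int_\R|P(\partial_t)^k\chi|^2\,dt
\ge K^{2k}\int_{\R\setminus I_K}|\hat\chi|^2\,d\zeta .
\]
The last integral is positive because $\hat\chi$ is entire and not identically
zero. Thus $\liminf_k\|u^{(k)}-u\|_\infty^{1/k}\ge K$, and $K$ was arbitrary.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:F}}

\begin{proof}
Let $v,w\in\cB_R^4$, and put $g=v-w$, $\psi=g^2$ and $w_\zeta=w+\zeta g$ for
$\zeta\in[0,1]$. Until the proof of (iii), constants depend only on $R$, $d$ and
the data in (F). Gradients are taken in $x$. In every spatial integration by
parts, a bounded function with bounded gradient is paired with a vector field
which, together with its divergence, is $\mathcal O(\rho)$. There are therefore
no boundary terms.

\textbf{Proof of (ii).} The local terms are bounded by (F1), and so is $J_z[v]$
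for $z\in E_1$. For $z\in E_0$, Taylor's formula shows that both
$\ell(\Delta_zv)-\ell'(0)\Delta_zv$ and $\Delta_zv-\gamma\cdot\nabla v$ are
$\mathcal O(|z|^2)$. Thus $|J_z[v]|\le C\varpi(z)$. This proves (ii) and
justifies the use of Fubini's theorem below.

\textbf{Proof of (i).} Fix $t$. We treat the local terms, the large jumps and the
small jumps in turn.

\emph{Local terms.} The difference of the two values of $\mathcal F$ equals
$\Tr[\mathsf a\nabla^2g]+\mathsf b\cdot\nabla g+\mathsf cg$, where
\[
(\mathsf a,\mathsf b,\mathsf c)=\int_0^1
(\partial_{\mathsf X},\partial_{\mathsf p},\partial_{\mathsf u})
\mathcal F(t,x,w_\zeta,\nabla w_\zeta,\nabla^2w_\zeta)\,d\zeta .
\]
Since $\mathcal F$ is $C^3$ and $w_\zeta\in\cB_R^4$, these coefficients and their
first two $x$-derivatives are bounded by $C$. Since $\mathsf a\succeq0$,
\[
2g\Tr[\mathsf a\nabla^2g]=\Tr[\mathsf a\nabla^2\psi]
-2\nabla g\cdot\mathsf a\nabla g\le\Tr[\mathsf a\nabla^2\psi].
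\]
Integrating by parts and using (F3), we obtain
\begin{equation}\label{eq:local}
\int2g\big(\Tr[\mathsf a\nabla^2g]+\mathsf b\cdot\nabla g+\mathsf cg\big)\rho\,dx
\le\int\psi\Big(\sum_{i,j}\partial_{ij}(\mathsf a_{ij}\rho)
-\dv(\mathsf b\rho)+2\mathsf c\rho\Big)dx\le C\int\psi\rho\,dx .
\end{equation}

\emph{Large jumps.} Let
$\mathsf m_z=\int_0^1\ell'(\Delta_zw_\zeta)\,d\zeta\in[0,C]$. For all $z\in E$,
\begin{equation}\label{eq:Jdiff}
J_z[v]-J_z[w]=\mathsf m_z\Delta_zg
-\mathbf 1_{E_0}(z)\,\ell'(0)\,\gamma\cdot\nabla g,
\qquad2g\Delta_zg=\Delta_z\psi-(\Delta_zg)^2\le\Delta_z\psi .
\end{equation}
For $z\in E_1$, this gives $2g(J_z[v]-J_z[w])\le C\psi(t,x+\gamma)$. By (F3), the
integral of the right-hand side against $\lambda\rho\,dx\,\nu(dz)$ over
$\R^d\times E_1$ is at most $C\int\psi\rho\,dx$.

\emph{Small jumps.} For $z\in E_0$, \eqref{eq:Jdiff} gives
\begin{equation}\label{eq:small}
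2g(J_z[v]-J_z[w])\le\mathsf m_z(\Delta_z\psi-\gamma\cdot\nabla\psi)
+(\mathsf m_z-\ell'(0))\,\gamma\cdot\nabla\psi .
\end{equation}
By (F2), $|\Delta_zw_\zeta|+|\nabla\Delta_zw_\zeta|\le C|z|$ and
$|\nabla^2\Delta_zw_\zeta|\le C$. Hence
\[
|\mathsf m_z-\ell'(0)|+|\nabla\mathsf m_z|\le C|z|,\qquad
|\nabla^2\mathsf m_z|\le C .
\]
It follows that
$|\dv(\lambda\rho(\mathsf m_z-\ell'(0))\gamma)|\le C|z|^2\rho$. After one
integration by parts, the last term in \eqref{eq:small} contributes at most
$C|z|^2\int\psi\rho\,dx$ when integrated against $\lambda\rho\,dx$.

For the other term, put $\pi_z=\lambda\mathsf m_z\rho$, so that
$|\nabla^j\pi_z|\le C\rho$ for $j\le2$. The map
$\Phi_\zeta(x)=x+\zeta\gamma(t,x,z)$ is a diffeomorphism with Jacobian
determinant at least $2^{-d}$. Since $\nabla\log\rho$ and $\gamma$ are bounded,
$\rho\le C\rho\circ\Phi_\zeta$. Consequently,
\begin{equation}\label{eq:cov}
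\int(f\circ\Phi_\zeta)\rho\,dx\le C\int f\rho\,dx\qquad\text{for all Borel }f\ge0 .
\end{equation}
Define $\Psi_\zeta=\psi\circ\Phi_\zeta$ and
$V_\zeta=(\Id+\zeta D_x\gamma)^{-1}\gamma$. The chain rule gives
$\partial_\zeta\Psi_\zeta=V_\zeta\cdot\nabla\Psi_\zeta$. Therefore
$I(\zeta)=\int\Psi_\zeta\pi_z\,dx$ satisfies
\[
I'(\zeta)=-\int\Psi_\zeta\dv(\pi_zV_\zeta)\,dx,\qquad
I''(\zeta)=\int\Psi_\zeta\Big[\dv\big(V_\zeta\dv(\pi_zV_\zeta)\big)
-\dv(\pi_z\,\partial_\zeta V_\zeta)\Big]dx .
\]
By (F2), $V_\zeta$ and its first two $x$-derivatives are $\mathcal O(|z|)$. The
field $\partial_\zeta V_\zeta=-(\Id+\zeta D_x\gamma)^{-1}(D_x\gamma)V_\zeta$ and
its first derivatives are $\mathcal O(|z|^2)$. The bracket is thus bounded by
$C|z|^2\rho$, and \eqref{eq:cov} yields
\[
\int\pi_z(\Delta_z\psi-\gamma\cdot\nabla\psi)\,dx=I(1)-I(0)-I'(0)
\le\sup_\zeta|I''(\zeta)|\le C|z|^2\int\psi\rho\,dx .
\]
Both small-jump bounds are $\nu$-integrable over $E_0$.

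\emph{Time derivative.} Adding these estimates to \eqref{eq:local}, we find a
constant $\beta_R$ such that, for every $t$,
\[
\int2g\,(\cA[v]-\cA[w])\rho\,dx
\le\frac d{dt}\int\psi\rho\,dx+\beta_R\int\psi\rho\,dx .
\]
Multiply by $e^{\beta t}$ and integrate over $[0,T]$. Since $\psi(T,\cdot)=0$ and
$\psi(0,\cdot)\ge0$, integration by parts in $t$ gives
$2\langle g,\cA[v]-\cA[w]\rangle\le(\beta_R-\beta)\|g\|^2$.

\textbf{Proof of (iii).} Constants may now depend on $\beta$, $T$ and $s$ as
well. Let $H^j(\mu)$ be the space-time Sobolev space with weight $\mu$. By
\eqref{eq:Jdiff}, $|J_z[v]-J_z[w]|$ is at most
\[
C\big(|g(t,x+\gamma)|+|g|\big)\ \text{ on }E_1,\qquad
C|z|^2\Big(\int_0^1|\nabla^2g|\circ\Phi_\zeta\,d\zeta+|\nabla g|\Big)
\ \text{ on }E_0 .
\]
We use the Cauchy--Schwarz inequality and (F3) on $E_1$, and Minkowski's
inequality and \eqref{eq:cov} on $E_0$. Together with the local terms, this gives
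$\|\cA[v]-\cA[w]\|\le C\|g\|_{H^2(\mu)}$.

On each box $Q=(0,T)\times(j+(0,1)^d)$, $j\in\mathbb Z^d$, the interpolation
inequality \cite[Theorem~5.2]{adams2003} states that
\[
\|g\|_{H^2(Q)}\le C\|g\|_{L^2(Q)}^{1-2/s}\|g\|_{H^s(Q)}^{2/s}.
\]
The ratio of the largest to the smallest value of the density of $\mu$ on $Q$ is
bounded uniformly in $j$. Squaring, weighting and summing with H\"older's
inequality, we obtain
$\|g\|_{H^2(\mu)}\le C\|g\|^{1-2/s}\|g\|_{H^s(\mu)}^{2/s}$. Finally,
$\|g\|_{H^s(\mu)}\le CR$ for $v,w\in\cB_R^s$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:S}}

\begin{proof}
Let $v,w\in\mathcal U_X$, $g=v-w$, $\psi=g^2$ and
$\mathcal K=\mathcal L+\mathcal I$. Then
\[
\mathcal K\psi=2g\,\mathcal Kg+|\sigma^\top\nabla g|^2
+\lambda\int_E(\Delta_zg)^2\,\nu(dz).
\]
The assumption on $f$ and the inequality
$2L|g|\,|\sigma^\top\nabla g|\le L^2\psi+|\sigma^\top\nabla g|^2$ imply
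\[
\Gamma:=2g(\cA[v]-\cA[w])+2\kappa\psi\le(\beta+\partial_t+\mathcal K)\psi .
\]
By the definition of $\mathcal U_X$, $\Gamma\in L^1(\mu)$. Apply It\^o's formula
to $e^{\beta t}\psi(t,X_t)$, with localizing stopping times $T_j<T$ increasing to
$T$. Since $\psi(0,X_0)\ge0$,
\[
\E\int_0^{T_j}e^{\beta t}\Gamma(t,X_t)\,dt
\le\E\big[e^{\beta T_j}\psi(T_j,X_{T_j})\big].
\]
We have $\psi(T_j,X_{T_j})\to\psi(T,X_{T-})=0$ and
$\E\sup_t\psi(t,X_t)<\infty$. Dominated convergence on both sides gives
$\int\Gamma\,d\mu\le0$, which is \eqref{eq:diss}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $P$ be the projection in $L^2(\mu)$ onto the closure of $\cV$. For
$f\in L^2(\mu)$ and $v,w\in\cV$, convexity gives
$\|v-Pf\|^2\le\|v-f\|^2-\|Pf-f\|^2$ and $\|Pf-w\|\le\|f-w\|$. Hence
\begin{equation}\label{eq:proj}
\|v-w\|\le\|f-w\|+\Big(\|v-f\|^2-\inf_{v'\in\cV}\|v'-f\|^2\Big)^{1/2}.
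\end{equation}
Fix $w\in\cV$ and put
\[
\varepsilon_w=\|\cA[w]\|,\qquad
x_*=\Big(\frac{G^2\xi}{2(\kappa-\omega)}\Big)^{\frac1{2-2\vartheta}},\qquad
\mathcal E=x_*+\frac{\varepsilon_w}\omega .
\]

\emph{Inner steps.} Let $x_i=\|u_i-w\|$. By \eqref{eq:diss} and the bound on
$\cA[u_i]-\cA[w]$,
\[
\|u_i-w+\xi(\cA[u_i]-\cA[w])\|^2\le
F(x_i)^2,\qquad F(x):=\big((1-2\kappa\xi)x^2+\xi^2G^2x^{2\vartheta}\big)^{1/2}.
\]
Apply \eqref{eq:proj} with $f=u_i+\xi\cA[u_i]$ and $v=u_{i+1}$. In view of
\eqref{eq:loss}, we get $x_{i+1}\le F(x_i)+\xi\varepsilon_w+\delta_i$, where
$\delta_i\ge0$ and $\E\delta_i\le\delta$.

The function $F$ is nondecreasing because $2\kappa\xi\le1$. For $x\ge x_*$, we
have $F(x)^2\le(1-2\omega\xi)x^2$ and hence $F(x)\le(1-\omega\xi)x$. Using this
at $x=\max(x_i,\mathcal E)$, together with
$\varepsilon_w\le\omega\mathcal E$, we obtain
\[
(x_{i+1}-\mathcal E)_+\le(1-\omega\xi)(x_i-\mathcal E)_++\delta_i .
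\]
After $n$ steps,
$\E(x_n-\mathcal E)_+\le e^{-\omega h}\E(x_0-\mathcal E)_++n\delta$.

\emph{Polyak step.} Applying \eqref{eq:proj} with $f=\tilde u$ gives
$\|u^{(k+1)}-w\|\le|1-a|x_0+ax_n+\delta'$, where $\delta'\ge0$ and
$\E\delta'\le\delta$. Put $s_k=\E(\|u^{(k)}-w\|-\mathcal E)_+$. Since
$0\le|1-a|+a-1\le2q$ and $a<2$,
\[
s_{k+1}\le qs_k+2q\mathcal E+3n\delta .
\]
Iterating this inequality yields
\[
\E\|u^{(k)}-w\|\le\mathcal E+s_k
\le q^k\|u^{(0)}-w\|+\frac{2\mathcal E+3n\delta}{1-q}.
\]
Finally, \eqref{eq:diss} for the pair $w,u$ shows that
$\|w-u\|\le\varepsilon_w/\kappa\le\varepsilon_w/\omega$. Replacing $w$ by $u$ on
both sides costs at most $2\varepsilon_w/\omega$. Taking the infimum over $w$
proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sgd}}

\begin{proof}
Write $\bar\xi=\tau\xi$, $K=k_*n$ and $\Sigma=\E[\phi(Y)\phi(Y)^\top]$. By (N2),
$0\preceq\Sigma\preceq\Id$.

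\emph{Step 1: one regression.} Fix frozen weights $\theta$ with
$|\theta|\le r-1$, and let $\mathsf d_j$ be the displacement after $j$ gradient
steps. Let $\widehat\E_j$ denote the average over the batch used in the next
step, and abbreviate $\hA=\hA[u_\theta]$. Then $\mathsf d_0=0$ and
\begin{equation}\label{eq:dj}
\mathsf d_{j+1}=\mathsf d_j
-2\eta\,\widehat\E_j\big[(\bar\phi_j\cdot\mathsf d_j-\xi\hA)\,\phi_j\big],
\end{equation}
where $\phi_j=\nabla_\theta u_{\theta+\mathsf d_j}$ and
$\bar\phi_j=\int_0^1\nabla_\theta u_{\theta+\zeta\mathsf d_j}\,d\zeta$.

We analyze a modified recursion in which $\phi_j$ and $\bar\phi_j$ are replaced
by $\phi$ whenever $|\theta+\mathsf d_j|>r$. It agrees with the algorithm if
$D:=\max_{j\le N}|\mathsf d_j|\le1$. In the modified recursion, $\phi_j$ and
$\bar\phi_j$ are always within $\epsilon\le1$ of $\phi$, so that
$|\phi\phi^\top-\phi_j\bar\phi_j^\top|_{\rm op}\le3\epsilon$. Thus \eqref{eq:dj}
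becomes
\begin{equation}\label{eq:dj2}
\mathsf d_{j+1}=\big(\Id-2\eta\widehat\E_j[\phi\phi^\top]\big)\mathsf d_j
+2\eta\xi\,\widehat\E_j[\hA\phi]+2\eta\,\mathsf r_j,\qquad
|\mathsf r_j|\le3\epsilon|\mathsf d_j|+\xi\epsilon\,\mathsf g_j ,
\end{equation}
where $\mathsf g_j=\widehat\E_j|\hA|$ satisfies $\E\,\mathsf g_j^2\le G^2$. The
matrix in \eqref{eq:dj2} has norm at most $1$, since $2\eta\le1$. Hence
$|\mathsf d_{j+1}|\le(1+6\eta\epsilon)|\mathsf d_j|+4\eta\xi\mathsf g_j$. As
$(1+6\eta\epsilon)^N\le e^{3\epsilon\tau}\le2$, it follows that
\begin{equation}\label{eq:D}
D\le8\eta\xi\sum_{j<N}\mathsf g_j,\qquad\E D^2\le16\,\bar\xi^2G^2 .
\end{equation}
Each batch is independent of the current displacement. Taking expectations in
\eqref{eq:dj2} and solving the linear recursion, we get
\begin{equation}\label{eq:mean}
\E\,\mathsf d_N=\xi Q\int\phi\,\cA[u_\theta]\,d\mu+\mathsf r,\qquad
Q:=2\eta\sum_{j<N}(\Id-2\eta\Sigma)^j,
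\end{equation}
where
$|\mathsf r|\le\tau(12\epsilon\bar\xi G+\xi\epsilon G)
\le12(1+\tau)\bar\xi\epsilon G$.

\emph{Step 2: a Lyapunov function.} Clearly $Q\preceq\tau\Id$, with equality on
the kernel of $\Sigma$. For an eigenvalue $\varsigma\in(0,1]$ of $\Sigma$, the
corresponding eigenvalue of $Q$ is
\[
\frac{1-(1-2\eta\varsigma)^N}\varsigma\ge\frac{1-e^{-\tau\varsigma}}\varsigma
\ge\frac\tau{1+\tau}.
\]
Thus $S=\tau Q^{-1}$ satisfies $\Id\preceq S\preceq(1+\tau)\Id$. Define
$V(\theta)=(\theta-\theta^*)^\top S(\theta-\theta^*)$.

By (N2) and (N3), $\|\phi\cdot(\theta-\theta^*)-(u_\theta-u)\|\le2\epsilon r$.
Since $\cA[u]=0$ and $\|\cA[u_\theta]\|\le G$, (N1) gives
\[
(\theta-\theta^*)\cdot\int\phi\,\cA[u_\theta]\,d\mu
\le-\kappa\|u_\theta-u\|^2+2\epsilon rG .
\]
Now expand $V(\theta+\mathsf d_N)$, and use \eqref{eq:mean},
$\xi SQ=\bar\xi\,\Id$ and $|\theta-\theta^*|\le2r$. This yields
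\begin{equation}\label{eq:drift}
V(\theta+\mathsf d_N)\le V(\theta)-2\kappa\bar\xi\|u_\theta-u\|^2
+\mathsf b+\mathsf M+(1+\tau)D^2 ,
\end{equation}
with $\mathsf b=52(1+\tau)^2r\bar\xi\epsilon G$ and
$\mathsf M=2(\theta-\theta^*)^\top S(\mathsf d_N-\E\,\mathsf d_N)$. We have
$\E\,\mathsf M=0$ and, by \eqref{eq:D},
$\E\,\mathsf M^2\le256(1+\tau)^2r^2\bar\xi^2G^2$. Since
$K\bar\xi=\tau hk_*$, the hypothesis on $\epsilon$ states that
$K\mathsf b\le1$.

\emph{Step 3: the weights stay in the ball.} Run the modified algorithm, and stop
it if a regression is about to start from weights of norm greater than $r-1$.
Number the regressions by $l=1,\dots,K$. Let $\mathsf M_l$ and $D_l$ be the
quantities above, defined conditionally on the past, and set them to zero after
stopping. The $\mathsf M_l$ are martingale differences. By the maximal inequality
for $L^2$ martingales and Markov's inequality, the event
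\[
\Omega=\Big\{\max_{j\le K}\Big|\sum_{l\le j}\mathsf M_l\Big|\le1,\quad
(1+\tau)\sum_{l\le K}D_l^2\le1\Big\}
\]
has probability at least $1-272(1+\tau)^2r^2G^2K\bar\xi^2$. Here
$K\bar\xi^2=\tau^2h^2k_*/n$, as in the statement.

Define $U_{k,i}=(1-a)V(\theta^{(k)})+aV(\theta_{k,i})$. Convexity of $V$ gives
$U_{k+1,0}=V(\theta^{(k+1)})\le U_{k,n}$. Sum $a$ times \eqref{eq:drift} over all
regressions completed before reaching $\theta_{k,i}$. On $\Omega$, we obtain
\begin{equation}\label{eq:U}
U_{k,i}+2a\kappa\bar\xi\sum_{\text{completed }(k',i')}
\|u_{\theta_{k',i'}}-u\|^2\le V(0)+3a\le aH^2 .
\end{equation}
Since $a|\theta_{k,i}-\theta^*|^2\le U_{k,i}$, this implies
$|\theta_{k,i}|\le H+\Theta\le r-1$. Hence the process is never stopped on
$\Omega$. Moreover, $D_l\le1$ for all $l$ on $\Omega$, so the modified and the
original algorithm coincide there, and all weights have norm at most $r$.
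Inequality \eqref{eq:U} at the last step is \eqref{eq:sgd}.

Finally, $|u_\theta-u_{\theta^{(0)}}-\phi\cdot\theta|\le\epsilon r$ on the ball,
by (N2). Thus $u_{\bar\theta}$ is within $2\epsilon r$ of the average of the
functions $u_{\theta_{k,i}}$. The last claim follows from \eqref{eq:sgd} and
Jensen's inequality.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:net}}

\begin{proof}
We verify (N1)--(N3) with $\epsilon=r\sqrt{3/(pm)}$.

\emph{Condition (N1).} By Chebyshev's inequality,
$\frac1m\sum_j(1+|W_j^0|)^8\le2\mathsf w^8$ with probability at least $1-1/m$.
For $|\theta|\le r$, we have $1+|W_j|\le(1+r)(1+|W_j^0|)$. On the event above,
the Cauchy--Schwarz inequality then gives
\[
\Big\|\frac1{\sqrt m}\sum_jc_j\sin(W_j\cdot\tilde y)\Big\|_{C^4}
\le\frac1{\sqrt m}\sum_j|c_j|(1+|W_j|)^4\le\sqrt2\,r(1+r)^4\mathsf w^4 .
\]
The integral in \eqref{eq:rep} has $C^4$ norm at most
$\Theta\mathsf w^4\le r\mathsf w^4$. Leibniz's rule contributes a factor of at
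most $16\|B\|_{C^4}$. Hence $u$ and all $u_\theta$ with $|\theta|\le r$ belong to
$\cB_R^4$. In case (a), (N1) follows from Proposition~\ref{prop:F}. In case (b),
it follows from Proposition~\ref{prop:S}, because
$\cB_R^4\subseteq\mathcal U_X$.

\emph{Condition (N2).} At $\theta=0$, the outer weights vanish, so
$|\phi|\le|B|\le1$. Differentiating \eqref{eq:net} and using that the sine is
$1$-Lipschitz, we find
\[
|\nabla_\theta u_\theta-\phi|^2\le\frac{B^2|\tilde y|^2}m
\sum_j\big(|W_j-W_j^0|^2+c_j^2\big)\le\frac{|\theta|^2}m\le\epsilon^2 .
\]

\emph{Condition (N3).} Let $\theta^*=(c(W_j^0)/\sqrt m,\,0)_{j\le m}$, so that
$|\theta^*|\le\Theta$. For each $y$, $\phi(y)\cdot\theta^*$ is an unbiased
estimator of $u(y)-A(y)$ with variance at most $\Theta^2/m$. By Markov's
inequality, $\|u-A-\phi\cdot\theta^*\|\le\Theta\sqrt{3/(pm)}\le\epsilon r$ with
probability at least $1-p/3$.

It remains to apply Theorem~\ref{thm:sgd} conditionally on the initialization.
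Choose $C\ge\max\{3,\,2H^2/(\kappa\tau h)\}$. Then $1/m\le p/3$ and
$H(2\kappa\tau hk_*)^{-1/2}\le\varepsilon/2$. The choice of $m$ gives
$\epsilon\le r\sqrt{3/C}/k_*$. For $C$ large enough, both conditions on
$\epsilon$ therefore hold, and $2\epsilon r\le\varepsilon/2$. The choice of $n$
makes the failure probability in Theorem~\ref{thm:sgd} at most $p/3$ once
$C\ge816(1+\tau)^2r^2G^2\tau^2h^2$. The three failure probabilities sum to at
most $p$. All requirements on $C$ are polynomial in $r$, $G$ and $1/\kappa$, and
$r$ grows linearly in $\Theta$.
\end{proof}

\end{document}
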